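# LIMITS OF UNIFORM DEFORMATION STABILITY FOR DEEP CONVOLUTIONAL NEURAL NETWORKS BUILT FROM A PARSEVAL FRAME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The features that a deep convolutional neural network (DCNN) extracts from a fixed input in $L^2(\mathbb R^d)$ depend continuously on deformations of that input. We ask whether the filters can be chosen so that this continuity is uniform over all inputs of unit energy. The networks considered have infinite depth, the modulus non-linearity and no pooling. Every layer uses the same Parseval frame of integrable filters, whose output filter has non-zero mean. If deformations are measured in the $C^1$ norm, the answer is negative for every such frame in every dimension. For directional frames in dimension $d\ge2$, it is negative in every $C^\ell$ norm. For $d=1$, we consider one-sided filters from a smooth partition of unity whose logarithmic bandwidths $L_k$ satisfy $L_{k+1}=O(L_k)$. These networks are uniformly stable in the $C^2$ norm if and only if $\sum_k1/L_k<\infty$, and in that case a Lipschitz bound holds.

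***Index Terms***— Deep convolutional neural networks, scattering transform, deformation stability, semi-discrete frame, partition of unity

## 1. INTRODUCTION

A feature extractor should keep the energy of its input and react little when the input is slightly deformed. Mallat [2] designed the wavelet scattering transform with these aims, and Wiatowski and Bölcskei [3] extended it to DCNNs based on general semi-discrete frames. Energy conservation is now known for all Parseval frames with a low-pass output filter [8]. The deformation bounds in [2, 3, 4, 5, 7], however, require more of the input than finite energy.

Koller, Großmann, Mönich and Boche [1] proved a Lipschitz bound on a Sobolev space. From it they deduced a weak form of stability on all of $L^2(\mathbb R^d)$, in which the tolerated deformation depends on the input. They also proposed partitions of unity as a way to design frames with prescribed properties. Taken together, the two parts of their work suggest a question: *can the frame be designed so that weak stability becomes uniform in the input?*

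We give three answers for the architecture of [1] with a Parseval frame and a low-pass output filter.

First, for deformations that are small in $C^1$, no frame achieves this (Theorem 3). No smoothness, localization or structure of the filters is assumed. The reason is that integrable filters always separate widely spaced frequencies. A deep network therefore measures each scale of a multi-scale input separately, and small errors at many scales add up.

Second, in dimension $d\ge2$, no directional frame achieves it, however many derivatives of the deformation are controlled (Theorem 7).

Third, in dimension one and for the $C^2$ norm, there is a sharp threshold within a family of frames built from partitions of unity (Theorem 9). For example, band edges at the frequencies $\exp(k^a)$ give uniform stability exactly when $a>2$. Wavelets correspond to $a=1$. Hence directional frames that are uniformly $C^2$-stable exist if and only if $d=1$.

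We do not decide $C^2$-stability for non-directional frames in dimension $d\ge2$. Pooling and frames that change from layer to layer are not treated.

### 1.1. Notation and definitions

We write $e(t):=e^{2\pi it}$, $\hat f(\omega):=\int f(x)e(-\omega\cdot x)\,dx$ and $\langle\omega\rangle:=(1+|\omega|^2)^{1/2}$. Convolution is denoted by $\star$, and $m(\mathrm D)$ is the Fourier multiplier with symbol $m$. The torus is $\mathbb T^d:=\mathbb R^d/\mathbb Z^d$, and $H^s$ is the usual Sobolev space. The symbol $\|\cdot\|$ stands for the norm of $L^2$, $\ell^2$ or $\ell^2(L^2)$, according to context. Constants $C$ may change from line to line.

A *deformation* is a smooth bounded map $\tau:\mathbb R^d\to\mathbb R^d$ whose Jacobian has operator norm at most $1/2$ everywhere. It acts by $\mathrm T_\tau f:=f(\cdot-\tau(\cdot))$. For $\ell\ge1$, we set $\|\tau\|_{C^\ell}:=\sum_{i=0}^\ell\|\mathrm D^i\tau\|_\infty$.

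## 2. THE NETWORK ARCHITECTURE

**Definition 1** (Frame). *Let $\Lambda$ be countable, let $h_{out},h_\lambda\in L^1(\mathbb R^d)\cap L^2(\mathbb R^d)$, and put $\mathbf h(\omega):=(\hat h_{out}(\omega),(\hat h_\lambda(\omega))_{\lambda\in\Lambda})$. In this paper, a* frame *is such a family with*
$$\|\mathbf h(\omega)\|=1\ \text{ for a.e. }\omega,\qquad \hat h_{out}(0)\ne0 .$$
*It is* directional *if there are $c_0>0$ and unit vectors $\mathbf n_\lambda$ such that $\hat h_\lambda$ vanishes outside the cone $\{\omega:\omega\cdot\mathbf n_\lambda\ge c_0|\omega|\}$.*

Filters supported in rotated orthants, as in [9], are directional. For $d=1$, the condition says that each $\hat h_\lambda$ lives on a half-line. Since the responses are continuous, $\|\mathbf h(\omega)\|\le1$ holds everywhere. The operator $\mathrm W:=\mathbf h(\mathrm D)$ is an isometry.

Let $\mathcal P$ be the set of finite words, or paths, over $\Lambda$. The DCNN computes
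$$\mathrm U[\emptyset]f=f,\qquad \mathrm U[p\lambda]f=|\mathrm U[p]f\star h_\lambda|,\qquad \mathrm S[p]f=\mathrm U[p]f\star h_{out},$$
and its feature vector is $\mathrm Sf:=(\mathrm S[p]f)_{p\in\mathcal P}$. The map $\mathrm S$ is non-expansive [2, 3], and $\|\mathrm Sf\|=\|f\|$ for every frame [8, Theorem 1.4].

Weak stability [1, Theorem 6] states that $\|\mathrm S\mathrm T_\tau f-\mathrm Sf\|\to0$ as $\|\tau\|_\infty\to0$, for each fixed $f\in L^2(\mathbb R^d)$. We study the worst case
$$\Omega(\tau):=\sup_{\|f\|=1}\|\mathrm S\mathrm T_\tau f-\mathrm Sf\|.$$

**Definition 2** (Uniform stability). *The DCNN is* uniformly $C^\ell$-stable *if $\Omega(\tau)\to0$ as $\|\tau\|_{C^\ell}\to0$.*

No rate is required, so this is much weaker than a Lipschitz bound.

## 3. FAILURE OF UNIFORM STABILITY IN $C^1$

**Theorem 3** (Universal obstruction). *Let $d\ge1$. No frame in the sense of Definition 1 yields a uniformly $C^1$-stable DCNN.*

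After passing to periodic inputs, we show that the filters of a stable network can only delay the envelope of a fast oscillation. The features of a multi-scale product then factorize. Finally, we alter every factor of such a product with one small deformation.

### 3.1. Periodic inputs

The formulas of Section 2 also define a non-expansive map $\mathrm S$ on $L^2(\mathbb T^d)$.

**Lemma 4.** *For every $\mathbb Z^d$-periodic deformation $\tau$ and every $f\in L^2(\mathbb T^d)$, we have $\|\mathrm S\mathrm T_\tau f-\mathrm Sf\|\le\Omega(\tau)\|f\|$, with norms taken on $\mathbb T^d$.*

*Proof.* Take $0\le w\in C_c^\infty(\mathbb R^d)$ of norm one and let $w_R:=R^{-d/2}w(\cdot/R)$. For $u\in L^2(\mathbb T^d)$ and $R\to\infty$, we have $\|w_Ru\|\to\|u\|$ and $\|\mathrm T_\tau(w_Ru)-w_R\mathrm T_\tau u\|\to0$. For $h\in L^1$, dominated convergence gives
$$\|(w_Ru)\star h-w_R(u\star h)\|\le\int|h(z)|\,\|(w_R(\cdot-z)-w_R)\,u(\cdot-z)\|\,dz\to0 .$$
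By induction, $\|\mathrm S[p](w_Ru)-w_R\mathrm S[p]u\|\to0$ for each $p$. Apply the definition of $\Omega$ to $w_Rf$ and use Fatou's lemma. □

A linear change of variables preserves uniform stability and directionality. For almost every matrix $A$, we have $\|\mathbf h(Am)\|=1$ for all $m\in\mathbb Z^d\setminus\{0\}$. We therefore assume from now on that
$$\|\mathbf h(m)\|=1,\qquad m\in\mathbb Z^d\setminus\{0\}.\tag{1}$$

### 3.2. Stable frames only delay envelopes

**Lemma 5.** *Let the DCNN be uniformly $C^\ell$-stable. Suppose that either*

*(a) $\omega_j\in\mathbb Z^d$, $|\omega_j|\to\infty$ and $\mathcal R=\{1\}$, or*

*(b) $\ell=1$, $\omega_j=(j!,0,\dots,0)$ and $\mathcal R=\mathbb Q\setminus\{0\}$.*

*Then, for all finite sets $\Sigma\subset\mathbb Z^d$ and $Q\subset\mathcal R$,*
$$\sum_{\lambda\in\Lambda}\min_{t\in\mathbb T^d}\sum_{m\in\Sigma,\,r\in Q}\big|\hat h_\lambda(m+r\omega_j)-e(-m\cdot t)\hat h_\lambda(r\omega_j)\big|^2\longrightarrow0 .\tag{2}$$

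*Proof.* Fix positive summable weights $a_{m,r}=a_r\langle m\rangle^{-d-1}$ on $\mathbb Z^d\times\mathcal R$. Let $\mathcal M$ be the set of arrays $M$ with $|M(m,r)|^2\le1/a_{m,r}$. It is compact and metrizable in the product topology. Omitting filters with $w_{j,\lambda}=0$, put
$$w_{j,\lambda}:=\sum_{m,r}a_{m,r}|\hat h_\lambda(m+r\omega_j)|^2,\qquad M_{j,\lambda}(m,r):=w_{j,\lambda}^{-1/2}\,\hat h_\lambda(m+r\omega_j).$$
The measures $\nu_j:=\sum_\lambda w_{j,\lambda}\delta_{M_{j,\lambda}}$ on $\mathcal M$ have bounded mass. The left side of (2) is the $\nu_j$-integral of a fixed continuous function. It thus suffices to show, for every weak limit point $\nu$, that $\nu$-almost every $M$ has the form
$$M(m,r)=e(-m\cdot t)M(0,r)\quad\text{with }t\text{ independent of }m\text{ and }r.\tag{3}$$
The mean of $\mathrm S[\lambda]f$ on $\mathbb T^d$ is $\hat h_{out}(0)\|f\star h_\lambda\|_{L^1}$. Hence Lemma 4 gives
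$$\sum_\lambda\big(\|\mathrm T_\tau f\star h_\lambda\|_{L^1}-\|f\star h_\lambda\|_{L^1}\big)^2\le|\hat h_{out}(0)|^{-2}\,\Omega(\tau)^2\|f\|^2.\tag{4}$$

*Step 1: moduli.* Let $\omega,\zeta\in\mathbb Z^d\setminus\{0\}$, and let $\psi$ be smooth, real and 1-periodic with $\psi(y)=y$ on $[0,1-\varepsilon]$. Take $f(x)=e(\omega\cdot x)$ and $\tau(x)=-\psi(\zeta\cdot x)\,\omega/|\omega|^2$. Then $\|\tau\|_{C^\ell}\le C_\varepsilon|\zeta|^\ell/|\omega|$, and $\mathrm T_\tau f$ is within $2\sqrt\varepsilon$ of $e((\omega+\zeta)\cdot x)$ in $L^2$. As $\varepsilon$ is arbitrary, (4) yields
$$\sum_\lambda\big(|\hat h_\lambda(\omega+\zeta)|-|\hat h_\lambda(\omega)|\big)^2\to0\quad\text{as }|\zeta|^\ell/|\omega|\to0 .$$
Therefore $|M(m,r)|=|M(0,r)|$ almost everywhere.

In case (b), it also follows that $r\mapsto|M(0,r)|\in L^2(\nu)$ is continuous. Each $r$ is then the limit of rationals $r_i\ne r$ with $|M(0,r_i)|\to|M(0,r)|$ almost everywhere. So in case (b), the set $Z(M):=\{r:M(0,r)\ne0\}$ is empty or infinite for almost every $M$.

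*Step 2: an invariance.* Let $\Phi(x,y)=\sum_rF_r(x)e(ry)$ be a finite sum with $F_r\in C^\infty(\mathbb T^d)$. Define
$$M\Phi(x,y):=\sum_{m,r}M(m,r)\hat F_r(m)\,e(m\cdot x+ry),$$
and let $\|M\Phi\|_1$ be the mean of $|M\Phi|$ over $x$ and $y$. The map $M\mapsto M\Phi$ is continuous into the supremum norm.

For large $j$, the function $f_j(x):=\Phi(x,\omega_j\cdot x)$ is periodic, and
$$f_j\star h_\lambda(x)=w_{j,\lambda}^{1/2}\,(M_{j,\lambda}\Phi)(x,\omega_j\cdot x).$$
By equidistribution, $\int|M\Phi(x,\omega_j\cdot x)|\,dx\to\|M\Phi\|_1$, uniformly on the compact set $\mathcal M$.

For real $\theta\in C^\infty(\mathbb T^d)$, the deformations $-\theta\,\omega_j/|\omega_j|^2$ tend to zero in $C^\ell$. They replace $\Phi$ by $\Phi^\theta(x,y):=\Phi(x,y+\theta(x))$. Passing to the limit in (4) shows that
$$\|M\Phi^\theta\|_1=\|M\Phi\|_1\qquad\text{for all }\Phi,\ \theta\text{ and }M\in\operatorname{supp}\nu.\tag{5}$$

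*Step 3: each harmonic is delayed.* Fix $M\in\operatorname{supp}\nu$ with the properties of Step 1, and let $r\in Z(M)$. The multiplier $V$ on $\mathbb T^d$ with symbol $M(m,r)/M(0,r)$ is unitary and fixes constants. By (5) with $\Phi=e(ry)$, the function $Ve^{i\beta\theta}$ has $L^1$ norm one for all real $\beta$ and $\theta$. Its $L^2$ norm is also one, so it is unimodular. Now
$$|Ve^{i\beta\theta}|^2=1-2\beta\operatorname{Im}V\theta+\beta^2\big(|V\theta|^2-\operatorname{Re}V(\theta^2)\big)+O(\beta^3).$$
Thus $V$ preserves real functions and $V(\theta^2)=(V\theta)^2$. By polarization, $V$ is multiplicative, so its symbol is a character $e(-m\cdot t_r)$. This proves (3) in case (a).

*Step 4: the delays agree.* In case (b), suppose that they do not. Since $Z(M)$ is infinite, there are distinct $r_1,r_2,r_3\in Z(M)$ with $t_{r_3}\notin\{t_{r_1},t_{r_2}\}$. Let $\phi$ be a narrow bump at $0$, let $z_1=1$, and take
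$$\Phi=\sum_{i=1}^3z_iM(0,r_i)^{-1}\phi(x+t_{r_i})\,e(r_iy).$$
Choose $\theta$ to be an arbitrary constant near $-t_{r_3}$ and zero near $-t_{r_1}$ and $-t_{r_2}$. Then (5) says that the mean of $|1+w(y)|$ does not depend on $\arg z_3$, where
$$w(y):=z_2e((r_2-r_1)y)+z_3e((r_3-r_1)y).$$
For small $z_2,z_3$, expand $|1+w|=(1+w)^{1/2}(1+\bar w)^{1/2}$. Every monomial $z_2^{a}\bar z_2^{a'}z_3^{b}\bar z_3^{b'}$ has a non-zero coefficient. It survives averaging if $(a-a')(r_2-r_1)+(b-b')(r_3-r_1)=0$. As the $r_i$ are rational, this happens for some $b\ne b'$, a contradiction. □

### 3.3. A product formula

For periodic inputs, we keep only the norms of the features:
$$\mathbf s(f):=(\|\mathrm S[p]f\|)_{p\in\mathcal P},\qquad\rho(f,\tilde f):=\langle\mathbf s(f),\mathbf s(\tilde f)\rangle .$$
The map $\mathbf s$ is translation invariant, and $\|\mathbf s(f)-\mathbf s(\tilde f)\|\le\|\mathrm Sf-\mathrm S\tilde f\|$.

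Fix $\omega\in\mathbb Z^d\setminus\{0\}$ and a set $\Gamma\subset\Lambda$, to be thought of as the high-frequency filters. Let $g\ge0$ be a function on $\mathbb T$ with $\|g\|=1$ and $\|g'\|\le2\pi K$, where $K\ge1$. Write $g^\omega(x):=g(\omega\cdot x)$. For words $p$ over $\Gamma$, define
$$g_\emptyset:=g,\qquad g_{p\lambda}(y):=\Big|\sum_{n\ne0}\hat h_\lambda(n\omega)\hat g_p(n)e(ny)\Big|,\qquad\alpha_p:=\hat g_p(0).$$
The energies $E_l:=\sum_{|p|=l}\|g_p\|^2$ satisfy $E_{l+1}\le E_l-\sum_{|p|=l}\alpha_p^2$, so $\|\alpha\|\le1$. The modulus does not increase the norm of the derivative, so
$$\sum_{|p|=l}\ \sum_{|n|>R}|\hat g_p(n)|^2\le K^2/R^2 .\tag{6}$$
Positivity gives $|\hat g_p(n)|\le\alpha_p$. Hence $E_i\le3R\sum_{|p|=i}\alpha_p^2+K^2/R^2$ for $R\ge1$. Averaging over $i<l$ and taking $R=(lK^2)^{1/3}$ yields
$$E_l\le4(K/l)^{2/3}.\tag{7}$$

Every path factors uniquely as $pq$, where $p$ is its longest prefix over $\Gamma$. For a vector $\mathbf s$ indexed by $\mathcal P$, set $(\alpha\otimes\mathbf s)_{pq}:=\alpha_p\mathbf s_q$. Let $P$ be the coordinate projection onto $\Gamma$.

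**Lemma 6** (Product formula). *Let $F\ge0$ be a trigonometric polynomial on $\mathbb T^d$ of norm one, with spectrum $\Sigma$ and $\operatorname{diam}\Sigma<|\omega|$. Let $0<\eta\le1/K$. Suppose that there are $t_\lambda\in\mathbb T^d$ such that*
$$\|P\mathbf h(m)\|\le\eta,\qquad\big\|\mathbf h(m+n\omega)-P\big(e(-m\cdot t_\lambda)\hat h_\lambda(n\omega)\big)_\lambda\big\|\le\eta\tag{8}$$
*for all $m\in\Sigma$ and all $n$ with $0<|n|\le K/\eta$ that occur in the spectrum of some $g_p$. Then*
$$\|\mathbf s(Fg^\omega)-\alpha\otimes\mathbf s(F)\|\le10(K\eta)^{1/4},\qquad\|\alpha\|^2\ge1-8(K\eta)^{1/2}.$$

*Proof.* Put $F_t:=F(\cdot-t)$. The frequencies $m+n\omega$ are distinct. By (8), $\mathrm W(F_tg_p^\omega)$ is therefore within
$$\varepsilon_p:=\eta\|g_p\|+2\Big(\sum_{|n|>K/\eta}|\hat g_p(n)|^2\Big)^{1/2}$$
of a vector $b$ with
$$b_\lambda=\alpha_p\,F_t\star h_\lambda\quad(\lambda\notin\Gamma,\text{ including }out),\qquad|b_\lambda|=F_{t+t_\lambda}\,g_{p\lambda}^\omega\quad(\lambda\in\Gamma).$$
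The map $b\mapsto(\|b_{out}\|,(\mathbf s(|b_\lambda|))_\lambda)$ is non-expansive and sends $\mathrm Wf$ to $\mathbf s(f)$. So the numbers
$$\Delta_p:=\sup_t\|\mathbf s(F_tg_p^\omega)-(\alpha_{pp'})_{p'}\otimes\mathbf s(F)\|$$
satisfy $\Delta_p\le\varepsilon_p+(\sum_{\lambda\in\Gamma}\Delta_{p\lambda}^2)^{1/2}$. They also satisfy $\Delta_p\le2\|g_p\|$.

By (6), $\sum_{|p|=i}\varepsilon_p^2\le9\eta^2$ for each $i$. Iterating gives $\Delta_\emptyset\le3l\eta+2E_l^{1/2}$. Take $l=\lceil K(K\eta)^{-3/4}\rceil$ and use (7) to obtain the first claim.

By (1), (6) and (8) with $m=0$, we have $E_i-E_{i+1}-\sum_{|p|=i}\alpha_p^2\le2\eta^2$. Thus $\|\alpha\|^2\ge1-E_l-2l\eta^2$, which gives the second claim. □

Suppose that the lemma applies to $(F,g,\omega)$ and to $(\tilde F,\tilde g,\tilde\omega)$ with the same $\Gamma,K,\eta$. All vectors involved have non-negative entries. The part of $\mathbf s(F)$ on paths starting in $\Gamma$ has norm at most $\eta$. Consequently,
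$$\begin{aligned}\rho(Fg^\omega,\tilde F\tilde g^{\tilde\omega})&\le\big(1-\tfrac12\|\alpha-\tilde\alpha\|^2\big)\rho(F,\tilde F)+C(K\eta)^{1/4},\\ \|\mathbf s(Fg^\omega)\|&\ge\|\mathbf s(F)\|-C(K\eta)^{1/4}.\end{aligned}\tag{9}$$

Given $F,\tilde F,K$ and $\eta$, the first condition in (8) holds for a suitable cofinite $\Gamma$. The finitely many other responses vanish at infinity by the Riemann–Lebesgue lemma. The second condition then holds at high frequencies whenever (2) is available for the relevant harmonics.

### 3.4. Proof of Theorem 3

Suppose that the DCNN is uniformly $C^1$-stable. Fix a rational $\varepsilon\in(0,1/4)$ and put $\mu:=1+\varepsilon$. Let $\chi_b$ be the 1-periodic extension of $b^{-1/2}1_{[0,b)}$. It has norm one and mean $\sqrt b$. For factorials $N_1<N_2<\cdots$ to be chosen, set
$$(b_i,\tilde N_i):=\begin{cases}(\mu/2,\ N_i),&i\text{ odd},\\(1/(2\mu),\ N_i/\mu),&i\text{ even},\end{cases}$$
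$$F_n(x):=\prod_{i\le n}\chi_{1/2}(N_ix_1),\qquad\tilde F_n(x):=\prod_{i\le n}\chi_{b_i}(\tilde N_ix_1).$$
We take $N_i$ so large that $\tilde N_i$ is an integer and all jump points of the earlier factors are multiples of both $1/N_i$ and $1/\tilde N_i$. Then $\|F_n\|=\|\tilde F_n\|=1$.

*The features become orthogonal.* We have $F_0=\tilde F_0=1$ and $\|\mathbf s(1)\|\ge|\hat h_{out}(0)|$. To pass from $n-1$ to $n$, replace the bounded functions $F_{n-1}$, $\tilde F_{n-1}$, $\chi_{1/2}$ and $\chi_{b_n}$ by normalized Fejér means. This changes the products arbitrarily little in $L^2$, uniformly in $N_n$. By Lemma 5(b), inequality (9) applies with arbitrarily small error once $N_n$ is large.

The difference $|\alpha_\emptyset-\tilde\alpha_\emptyset|$ is arbitrarily close to $|\sqrt{1/2}-\sqrt{b_n}|$, which is bounded below in terms of $\varepsilon$. Choosing summable errors, we obtain
$$\rho(F_n,\tilde F_n)\to0,\qquad\|\mathbf s(F_n)\|\ge\tfrac12|\hat h_{out}(0)|.$$

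*The inputs differ by a small deformation.* We construct an increasing piecewise affine map $\gamma$ with $F_{2n}=\tilde F_{2n}\circ\gamma$ in the variable $x_1$. It maps every grid cell of length $1/N_1$ onto itself, as follows.

The second half of the cell is compressed with slope $1-\varepsilon$. The first half consists of $N_2/(2N_1)$ cells of length $1/N_2$. Its image has length $\mu/(2N_1)$, so it consists of equally many cells of length $1/\tilde N_2$. We map corresponding small cells onto each other by translating the first half and stretching the second half with slope $1+2\varepsilon$. Since $1/(2N_2)=b_2/\tilde N_2$ and $b_1b_2=1/4$, this gives $F_2=\tilde F_2\circ\gamma$.

On each interval of the support of $F_2$, the map is a translation by a multiple of $1/N_3$. There we repeat the construction with $N_3,N_4$, and so on, for $n$ rounds. Only pieces of slope one are ever modified. Hence all slopes lie in $\{1-\varepsilon,1,1+2\varepsilon\}$, whatever $n$ is.

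Mollifying $(x_1-\gamma(x_1),0,\dots,0)$ gives periodic deformations $\tau$ with $\|\tau\|_{C^1}\le4\varepsilon$ for which $\mathrm T_\tau\tilde F_{2n}$ is arbitrarily close to $F_{2n}$. By Lemma 4,
$$\sup_{\|\tau\|_{C^1}\le4\varepsilon}\Omega(\tau)\ge\tfrac12|\hat h_{out}(0)|.$$
As $\varepsilon$ is arbitrarily small, this contradicts uniform stability. □

## 4. DIRECTIONAL FRAMES

The deformations above oscillate at many scales. For directional frames in dimension $d\ge2$, smooth deformations already prevent uniform stability.

**Theorem 7.** *Let $d\ge2$ and $\ell\ge1$. No directional frame yields a uniformly $C^\ell$-stable DCNN.*

The proof uses a necessary condition that holds in every dimension. Put $\mathbf a(\omega):=(|\hat h_\lambda(\omega)|+|\hat h_\lambda(-\omega)|)_{\lambda\in\Lambda}$. For a directional frame and $\omega\neq0$, at most one of the two summands is non-zero. By (1), $\|\mathbf a(\omega)\|\to\sqrt2$ as $\omega\to\infty$ in $\mathbb Z^d$.

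**Lemma 8.** *Let $d\ge1$, and let a directional frame satisfying (1) yield a uniformly $C^\ell$-stable DCNN. For every rational matrix $A$ sufficiently close to the identity,*
$$\|\mathbf a(A^T\omega)-\mathbf a(\omega)\|\to0\qquad\text{as }|\omega|\to\infty\text{ with }\omega,A^T\omega\in\mathbb Z^d .$$

*Proof.* Let $\chi$ be a smooth cutoff supported in $|x|<1/2$ and equal to one for $|x|\le1/4$. Let $\phi\ge0$ be smooth, of norm one and supported in $|x|\le1/8$. Extend $\phi$, $\tilde\phi:=\sqrt{\det A}\,\phi(A\,\cdot)$ and $\tau_A(x):=\chi(x)(x-Ax)$ periodically. Then $\|\tau_A\|_{C^\ell}\to0$ as $A\to I$. If $G$ is a product of functions $g^\omega$ and $\tilde G$ is the corresponding product of the $g^{A^T\omega}$, then
$$\sqrt{\det A}\;\mathrm T_{\tau_A}(\phi G)=\tilde\phi\tilde G,\qquad\|\phi G\|=\|\tilde\phi\tilde G\|.\tag{10}$$

Take $g(y)=\sqrt{2/3}\,(1+\cos2\pi y)$. Each $g_\lambda$ is the constant $\alpha_\lambda=\mathbf a_\lambda(\omega)/\sqrt6$. So (8) is needed only for $n=\pm1$. Each filter vanishes at one of $\pm\omega$, so only one sign constrains $t_\lambda$. Thus Lemma 5(a) suffices to verify (8).

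Suppose that the conclusion fails for $A$. Then $\|\alpha-\tilde\alpha\|$ is bounded below along a sequence of pairs $(\omega,A^T\omega)$ tending to infinity. Starting from $\phi$ and $\tilde\phi$, apply (9) repeatedly as in Section 3.4. This produces $G$ and $\tilde G$ for which $\|\phi G\|$ is arbitrarily close to one, $\rho(\phi G,\tilde\phi\tilde G)$ is arbitrarily small, and $\|\mathbf s(\phi G)\|\ge\frac12\|\mathbf s(\phi)\|$. By (10) and Lemma 4,
$$\Omega(\tau_A)\ge\tfrac12\|\mathbf s(\phi)\|\ge\tfrac12|\hat h_{out}(0)|\,\hat\phi(0).$$
This is impossible for $A$ close to $I$. □

*Proof of Theorem 7.* Assume uniform stability. Let $A$ be a rational rotation of the $(x_1,x_2)$-plane by an angle $0<\varepsilon<c_0$ that is small enough for Lemma 8. Put $\xi_i:=(A^T)^i(1,0,\dots,0)^T$ for $0\le i\le n:=\lceil2\pi/\varepsilon\rceil$.

For each $\lambda$, some $\xi_i$ is within $\varepsilon$ of a unit vector orthogonal to $\mathbf n_\lambda$. For this $i$, we have $\mathbf a_\lambda(N\xi_i)=0$ for all $N>0$. By Minkowski's inequality,
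$$\|\mathbf a(N\xi_0)\|\le\sum_{i<n}\|\mathbf a(N\xi_{i+1})-\mathbf a(N\xi_i)\|.$$
Along $N=j!$, the right side tends to $0$ and the left side tends to $\sqrt2$. □

## 5. SEMI-DISCRETE FRAMES FROM PARTITIONS OF UNITY

Now let $d=1$. Fix a smooth non-decreasing function $\vartheta$ that equals $0$ on $(-\infty,0]$ and $\pi/2$ on $[1,\infty)$. Choose logarithmic band edges $0=s_0<s_1<\cdots$ with $s_k\to\infty$, and put $L_k:=s_{k+1}-s_k$. With $\vartheta_k(\omega):=\vartheta((\log|\omega|-s_k)/L_k)$, define
$$\hat h_{out}:=\cos\vartheta_0,\qquad\hat h_{\pm k}:=1_{\{\pm\omega>0\}}\sin\vartheta_{k-1}\cos\vartheta_k\quad(k\ge1).\tag{11}$$
For $\log|\omega|\in[s_k,s_{k+1}]$, the only entries of $\mathbf h(\omega)$ that can be non-zero are $\cos\vartheta_k$ and $\sin\vartheta_k$. So the squared responses form a partition of unity, and (11) is a directional frame of bandlimited Schwartz functions that satisfies (1).

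**Theorem 9** (Bandwidth criterion). *Consider the frame (11), and assume that $L_{k+1}\le C_0L_k$ for all $k$.*

*(i) If $\sum_k1/L_k<\infty$, there is a constant $C$ such that*
$$\|\mathrm S\mathrm T_\tau f-\mathrm Sf\|\le C\|\tau\|_{C^2}\|f\|$$
*for all $f\in L^2(\mathbb R)$ and all deformations $\tau$.*

*(ii) If $\sum_k1/L_k=\infty$, the DCNN is not uniformly $C^\ell$-stable for any $\ell$.*

Uniform partitions, with $s_k=\log(k+1)$, and wavelets, with $s_k=k\log2$, fall under (ii). So does $s_k=k^2$, while $s_k=k^a$ with $a>2$ falls under (i). Part (i) shows that $C^1$ cannot be replaced by $C^2$ in Theorem 3, and that $d\ge2$ is needed in Theorem 7.

### 5.1. The summable case

Let $I_0:=[-1,1]$ and $I_j:=\{2^{j-1}<|\omega|\le2^j\}$. For a scalar or vector-valued symbol $m$, define $[m]^2:=\sum_{j\ge0}\sup_{I_j}\|m\|^2$. The next lemma says that energy spends a bounded number of layers in each octave, on average.

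**Lemma 10.** *For the frame (11) and all $f\in L^2(\mathbb R)$,*
$$\sum_{p\in\mathcal P}\|m(\mathrm D)\mathrm U[p]f\|^2\le6[m]^2\|f\|^2 .$$

*Proof.* It suffices to treat $m=1_{I_j}$. The case $j=0$ holds because $\hat h_{out}=1$ on $I_0$.

Carleman's inequality [11] states that $\sum_{n\ge0}|c_n|^2/(n+1)\le\|\Phi\|_{L^1(\mathbb T)}^2$ for every $\Phi(\zeta)=\sum c_n\zeta^n$ in the Hardy space of exponent one on the disc. Let $F\in L^2(\mathbb R)$ have spectrum in $[0,\infty)$, and extend it to the upper half-plane. Apply the inequality to $\Phi(\zeta)=F\big(x+iy\frac{1+\zeta}{1-\zeta}\big)$ and keep two terms. With $\mathrm P_y$ denoting the Poisson integral, this gives
$$(\mathrm P_y|F|(x))^2\ge|F(x+iy)|^2+2y^2|F'(x+iy)|^2 .$$
Integrating in $x$ and writing $t:=2\pi y|\omega|$, we get
$$\|\mathrm P_y|F|\|^2\ge\int(1+2t^2)e^{-2t}|\hat F|^2\,d\omega .$$
By conjugation, this also holds for spectrum in $(-\infty,0]$. Sum over $F=u\star h_\lambda$ and use $(1+2t^2)e^{-2t}\le1$ for the output filter:
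$$\|u\star h_{out}\|^2+\sum_\lambda\|\mathrm P_y|u\star h_\lambda|\|^2\ge\|\mathrm P_yu\|^2+\int2t^2e^{-2t}|\hat u|^2\,d\omega .$$
For $u=\mathrm U[p]f$, these inequalities telescope:
$$\sum_{|p|<l}\int2t^2e^{-2t}|\widehat{\mathrm U[p]f}|^2\,d\omega\le\sum_{|p|<l}\|\mathrm S[p]f\|^2+\sum_{|p|=l}\|\mathrm U[p]f\|^2=\|f\|^2 .$$
If $2\pi y=2^{-j}$, then $2t^2e^{-2t}>1/6$ on $I_j$. □

Assume now that $\sum1/L_k<\infty$. A symbol has *order* $a$ if $\|m^{(n)}(\omega)\|\le C_n\langle\omega\rangle^{a-n}$ for all $n$. Write $m_1(\omega):=\omega m'(\omega)$. Then $\mathbf h$ has order $0$, and
$$[\mathbf h_1]^2\le C\sum_k(1+L_k)L_k^{-2}<\infty.\tag{12}$$

**Lemma 11.** *For real $v$, let $X:=v\partial_x+\frac12v'$ and $B:=\mathrm WX-X\mathrm W$. Then*
$$\|Bu\|\le C\|v\|_{C^2}\big(\|\mathbf h_1(\mathrm D)u\|+\|u\|_{H^{-1/4}}\big),\qquad\|\mathrm W^*Bu\|_{H^{1/4}}\le C\|v\|_{C^2}\|u\|_{H^{-1/4}} .$$

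*Proof.* We identify symbols with their multipliers, and "bounded" means of norm at most $C\|v\|_{C^2}$.

The dyadic pieces of a symbol $m$ of order $a$ have kernels of size at most $C2^{j(1+a)}(1+2^j|x|)^{-4}$. By Taylor's formula and Young's inequality, the commutator $[m,v']$ is bounded on $L^2$ if $a<1$. Likewise, $[m,v]-\frac1{2\pi i}v'm'$ is bounded if $a<2$. Write $X=\partial_x\circ v-\frac12v'$ and apply the second fact to the symbol $2\pi i\omega m$. It follows that
$$R(m):=[m,X]-v'm_1$$
is bounded on $L^2$ for $a<1$.

With $J:=\langle\omega\rangle^{1/2}$, the Leibniz rule gives
$$\begin{aligned}R(\mathbf h)J&=R(J\mathbf h)-\mathrm WR(J)-[\mathrm W,v']J_1,\\ JR(\mathbf h)&=R(J\mathbf h)-R(J)\mathrm W-[J,v']\mathbf h_1 .\end{aligned}$$
For $m\in\{J,J_1\}$, the operators
$$[\mathrm W,v']m=[\mathrm Wm,v']-\mathrm W[m,v'],\qquad m[\mathrm W,v']=[m\mathrm W,v']-[m,v']\mathrm W$$
are bounded. Hence $R(\mathbf h)$ and $[\mathrm W,v']$ are bounded from $H^{-1/2}$ to $L^2$ and from $L^2$ to $H^{1/2}$. By interpolation, both are bounded from $H^{-1/4}$ to $H^{1/4}$. By duality, so is $[\mathrm W^*,v']$.

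The first claim follows from $B=v'\mathbf h_1+R(\mathbf h)$. Since $\mathbf h$ is a real unit vector, $\mathrm W^*\mathbf h_1=0$. Thus $\mathrm W^*B=[\mathrm W^*,v']\mathbf h_1+\mathrm W^*R(\mathbf h)$, which gives the second claim. □

*Proof of Theorem 9(i).* By density, let $f\in C_c^\infty(\mathbb R)$ with $\|f\|=1$. Put $\gamma_t(x):=x-t\tau(x)$ for $t\in[0,1]$, and define $f_t$ by
$$\sqrt{\gamma_t'}\;f_t\circ\gamma_t=\sqrt{1-\tau'}\;\mathrm T_\tau f .$$
Then $\|f_t\|=1$, $f_1=f$ and $\|f_0-\mathrm T_\tau f\|\le\sqrt2\|\tau'\|_\infty$. Moreover, $\partial_tf_t=Xf_t$, where $X$ is built from $v=\tau\circ\gamma_t^{-1}$ and $\|v\|_{C^2}\le8\|\tau\|_{C^2}$. It suffices to bound $(\partial_t\mathrm S[p]f_t)_p$ in norm by $C\|v\|_{C^2}$ for almost every $t$.

*Linearization.* The functions $u_p:=\mathrm U[p]f_t$ belong to $H^1((0,1)\times\mathbb R)$. Let $Y:=\partial_t-X$. The chain rule for the modulus [12, Theorem 6.17] gives $Y|F|=\operatorname{Re}(\sigma YF)$ almost everywhere, where $\sigma=\bar F/|F|$, and $\sigma=0$ on $\{F=0\}$. So for almost every $t$, the functions $z_p:=Yu_p$ and $o_p:=Y\mathrm S[p]f_t$ solve
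$$z_\emptyset=0,\qquad z_{p\lambda}=\operatorname{Re}\big(\sigma_{p\lambda}(\mathrm Wz_p+b_p)_\lambda\big),\qquad o_p=(\mathrm Wz_p+b_p)_{out},\tag{13}$$
with $|\sigma_{p\lambda}|\le1$ and sources $b_p=Bu_p$. Since $h_{out}$ is bandlimited, $\|X\mathrm Sf_t\|\le C\|v\|_{C^2}$. It remains to bound $\|o\|$.

Freeze the functions $\sigma_{p\lambda}$. Then (13) defines a real-linear map $b\mapsto o$, and each $o_p$ depends on finitely many components of $b$. Call a source *orthogonal* if its solution satisfies $\langle\mathrm Wz_p,b_p\rangle=0$ for all $p$. In that case,
$$\|o_p\|^2+\sum_\lambda\|z_{p\lambda}\|^2\le\|z_p\|^2+\|b_p\|^2,$$
and summing over $p$ gives $\|o\|\le\|b\|$. We now split the actual source into orthogonal sources with summable norms.

*First piece.* The source $(1-\mathrm W\mathrm W^*)Bu_p$ is orthogonal, being perpendicular to the range of $\mathrm W$. By Lemmas 10 and 11 and (12), its norm is at most $C\|v\|_{C^2}$.

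*Second piece.* The output components of $\mathrm W\mathrm W^*Bu_p$ form an orthogonal source, because its solution has $z=0$. Its norm obeys the same bound.

*Remaining pieces.* Fix $\lambda\in\Lambda$ and $r\ge0$. Let $b^{\lambda,r}$ consist of the $\lambda$-components of $\mathrm W\mathrm W^*Bu_p$ for those $p$ that contain $\lambda$ exactly $r$ times. Its solution vanishes on all paths containing $\lambda$ at most $r$ times, so this source is orthogonal.

Let $\mathcal A_r$ be the set of paths whose last letter is the $r$-th occurrence of $\lambda$, with $\mathcal A_0:=\{\emptyset\}$. Put $\mathcal E_r:=\sum_{q\in\mathcal A_r}\|u_q\|^2$. We apply Lemma 10 to the inputs $u_q$, $q\in\mathcal A_r$, in two ways. With $m=\langle\omega\rangle^{-1/4}$ and Lemma 11, we get
$$\|b^{\lambda,r}\|\le C\|v\|_{C^2}\,\kappa_\lambda\,\mathcal E_r^{1/2},\qquad\kappa_\lambda:=\sup_\omega\hat h_\lambda(\omega)\langle\omega\rangle^{-1/4}.$$
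With $m=\hat h_\lambda$, we get $\sum_{r'\ge r}\mathcal E_{r'}\le G_\lambda\mathcal E_r$, where $G_\lambda:=1+6[\hat h_\lambda]^2$. These tails therefore shrink by the factor $1-1/G_\lambda$ at each step. Hence $\mathcal E_r\le G_\lambda(1-1/G_\lambda)^r$ and $\sum_r\mathcal E_r^{1/2}\le2G_\lambda^{3/2}$. Altogether,
$$\sum_{\lambda,r}\|b^{\lambda,r}\|\le C\|v\|_{C^2}\sum_{k\ge1}e^{-s_{k-1}/4}(1+s_{k+1})^{3/2}.$$
The series converges, because $s_{k+1}\le(1+C_0)s_k$ for $k\ge1$ and $s_k$ grows at least linearly. □

### 5.2. The divergent case

We use the product formula with one factor in every other band. Each factor is a pulse that travels down the logarithmic frequency axis at constant speed. The network measures its position in about $L_k$ successive layers, each time very weakly.

For $\Gamma=\{\lambda:|\lambda|\ge k\}$ and an integer $N\ge e^{s_k}$, let $\alpha^N$ be the vector of Section 3.3 with $\omega=N$. No energy is lost to filters outside $\Gamma$, so (7) gives
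$$\sum_{p'}(\alpha^N_{pp'})^2=\|g_p\|^2.\tag{14}$$

**Lemma 12.** *Suppose that $L_k\to\infty$. There is $0<\delta\le1/(5C_0)$ such that the following holds for each $\mu=1+1/q$, $q\in\mathbb N$. For all large $k$, there are a trigonometric polynomial $g\ge0$ of norm one and degree at most $K:=e^{4\delta L_k}$, and an $N\in q\mathbb Z$, with*
$$N\ge3e^{s_k},\qquad2\mu NK\le e^{s_{k+1}},\qquad\|\alpha^N-\alpha^{\mu N}\|^2\ge c/L_k .$$
*Here $c>0$ does not depend on $k$.*

*Proof.* Write $L=L_k$. Choose $[a_0,a_1]\subset(0,1)$ on which $\vartheta'\ge c_1>0$, and require $5\delta\le a_1-a_0$. The constants $C$ below do not depend on $\delta$.

*Step 1: the pulse.* Let $\varphi(y):=(2\pi L)^{-1/4}e^{-y^2/(4L)}$. Define bounded holomorphic functions on the disc by
$$\Phi_s(\zeta):=c_L\,w^{-1/2}\exp\Big(-\frac{(\log w+s)^2}{4L}\Big),\qquad w=\frac{1-\zeta}{1+\zeta}.$$
For $\zeta=e(x)$, we have $w=\pm ir$ with $r=|\tan\pi x|$. Put $y:=\log r+s$ and $\theta:=\pi y/(4L)$. For the appropriate $c_L>0$,
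$$\Phi_s=\sqrt{\tfrac\pi{2r}}\;\varphi(y)\,e^{\mp i(\pi/4+\theta)} .$$
Lebesgue measure on $\mathbb T$ corresponds to $\frac2\pi\frac{dr}{1+r^2}$. So $\|\Phi_s\|^2=\int\varphi(y)^2(1+e^{2(y-s)})^{-1}dy$. This is at most one, and it tends to one as $L\to\infty$ with $s\ge\delta L$.

Compare $\sqrt2\cos(\pi/4+\theta)=\cos\theta-\sin\theta$ with $\varphi(y+\pi/2)/\varphi(y)=e^{-\theta-\pi^2/(16L)}$. They differ by at most $C(\theta^2+1/L)e^{|\theta|}$. Therefore
$$\big\|\sqrt2\operatorname{Re}\Phi_s-|\Phi_{s+\pi/2}|\big\|\le C/L.\tag{15}$$

Inside the disc, put $y=\log|w|+s$. Then $1-|\zeta|^2\le4|w|$ and $|d\Phi_s/dw|\le C|w|^{-3/2}\varphi(y)(1+|y|/L)$. For $\beta=\pm L^{-1/2}$, changing variables to $w$ gives
$$\begin{aligned}\sum_{n\ge1}n^{2\beta}|\hat\Phi_s(n)|^2&\le C\int_{|\zeta|<1}|\Phi_s'|^2(1-|\zeta|^2)^{1-2\beta}\,dA\\&\le Ce^{2\beta s}\int e^{-2\beta y}\varphi(y)^2(1+|y|/L)^2\,dy\le Ce^{2\beta s}.\end{aligned}$$
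Using both signs of $\beta$, we conclude that
$$\sum_{n\ge1}(\log n-s)^4|\hat\Phi_s(n)|^2\le CL^2.\tag{16}$$

*Step 2: propagation.* Let $N$ be an integer with $\log N=s_k+a_0L+O(\sqrt L)$, and let $s\in[\delta L,3\delta L]$. The frequency $Ne^s$ lies well inside the $k$-th band. Hence $\|\mathbf h(nN)-\mathbf h(Ne^s)\|\le C|\log n-s|/L$ for all $n\ge1$. As both are real unit vectors,
$$0\le1-\langle\mathbf h(nN),\mathbf h(Ne^s)\rangle\le C(\log n-s)^2/L^2 .$$
Set $\Psi(x):=\sum_{n\ge1}\langle\mathbf h(nN),\mathbf h(Ne^s)\rangle\hat\Phi_s(n)e(nx)$. By (16) and $|\hat\Phi_s(0)|\le Ce^{-\delta^2L/4}$, we have $\|\Psi-\Phi_s\|\le C/L$ for large $L$.

Define a unit vector by $d_{\pm j}(s):=\hat h_j(Ne^s)/\sqrt2$. We use $\langle|u|,|\Phi|\rangle\ge\operatorname{Re}\langle u,\Phi\rangle$, with $\Phi=\Phi_s$ for positive labels and $\Phi=\bar\Phi_s$ for negative labels. Together with (15), this yields
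$$\sum_\lambda d_\lambda(s)\langle g_{p\lambda},|\Phi_s|\rangle\ge\langle g_p,\sqrt2\operatorname{Re}\Psi\rangle\ge\langle g_p,|\Phi_{s+\pi/2}|\rangle-\frac CL\|g_p\|.\tag{17}$$

Let $\sigma_i:=3\delta L-i\pi/2$ and $l:=\lfloor\delta L\rfloor$. Take for $g$ the normalized Fejér mean of degree $\lfloor K\rfloor$ of $|\Phi_{\sigma_0}|$. By (15) and (16), $\langle g,|\Phi_{\sigma_0}|\rangle\to1$ as $L\to\infty$. The products $d^N_p:=\prod_{i=1}^ld_{\lambda_i}(\sigma_i)$, for $p=(\lambda_1,\dots,\lambda_l)$, form a unit vector $d^N$. Applying (17) $l$ times, with the Cauchy–Schwarz inequality for the errors, gives
$$\sum_{|p|=l}d_p^N\|g_p\|\ge1-C\delta-o(1).$$
We fix $\delta$ so small that $(\|g_p\|)_{|p|=l}$ is within $1/4$ of $d^N$ for large $L$.

*Step 3: detecting a dilation.* Let $n:=\lceil C_1\sqrt L\rceil$, and let $N_0$ be the least multiple of $q^n$ above $e^{s_k+a_0L}$. The numbers $N_i:=\mu^iN_0$, $0\le i\le n$, are integers to which Step 2 applies. Using $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$, we get
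$$\langle d^{N_0},d^{N_n}\rangle=\prod_{i=1}^l\cos\big(\vartheta_k(N_ne^{\sigma_i})-\vartheta_k(N_0e^{\sigma_i})\big)\le\exp\Big(-\frac{l\,(c_1n\log\mu)^2}{2L^2}\Big).$$
This is at most $1/2$ if $C_1$ is large in terms of $\delta$, $c_1$ and $\mu$. Then $\|d^{N_0}-d^{N_n}\|\ge1$. By Step 2 and (14), $\|\alpha^{N_0}-\alpha^{N_n}\|\ge1/2$. Hence $\|\alpha^{N}-\alpha^{\mu N}\|\ge1/(2n)$ for some $N=N_i$ with $i<n$. The size conditions on $N$ hold for large $L$, since $0<a_0<a_0+4\delta<1$. □

*Proof of Theorem 9(ii).* Assume uniform $C^\ell$-stability, and let $\mu=1+1/q$ with $q$ large.

Suppose first that $L_k$ is bounded along a subsequence. Fix $n$ with $\mu^{n-1}\ge e^{L_k}$ along it. For large such $k$, choose $N\in q^n\mathbb Z$ with $e^{s_k}/\mu\le N\le e^{s_k}$. Then $\mu^nN\ge e^{s_{k+1}}$, so $\mathbf a(N)$ and $\mathbf a(\mu^nN)$ have disjoint supports. This contradicts Lemma 8 with $A=\mu$.

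Now let $L_k\to\infty$, and take $\phi,\tilde\phi,\tau_\mu$ as in (10). Approximate $\phi$ and $\tilde\phi$ uniformly by non-negative trigonometric polynomials $F$ and $\tilde F$ of norm one. Let $k$ run through the large integers of one parity, chosen so that $\sum1/L_k$ still diverges.

At stage $k$, the spectra of $F$ and $\tilde F$ lie in $[-e^{s_{k-1}},e^{s_{k-1}}]$. Replace them by $Fg^N$ and $\tilde Fg^{\mu N}$, with $g$ and $N$ from Lemma 12. The new functions have norm one and spectra in $[-e^{s_{k+1}},e^{s_{k+1}}]$, as stage $k+2$ requires.

Since $\|\mathbf h'(\omega)\|\le C/|\omega|$, condition (8) holds with $t_\lambda=0$ and $\eta=Ce^{-L_{k-1}}\le Ce^{-L_k/C_0}$. Thus $K\eta\le Ce^{-\delta L_k}$, and (9) gives
$$\rho_{\rm new}\le\Big(1-\frac c{2L_k}\Big)\rho_{\rm old}+Ce^{-\delta L_k/4}.$$
The last term is $o(1/L_k)$ and $\sum1/L_k=\infty$. Hence $\rho(F,\tilde F)\to0$. At every stage $\|\mathbf s(F)\|=1$, by (7) with $g=F$, $\omega=1$ and $\Gamma=\Lambda$.

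The accumulated products $G$ and $\tilde G$ have norm one. So $F$ and $\tilde F$ stay within the initial approximation error of $\phi G$ and $\tilde\phi\tilde G$. By (10) and Lemma 4, $\Omega(\tau_\mu)\ge1$, although $\|\tau_\mu\|_{C^\ell}=O(1/q)$. □

## 6. RELATION TO PRIOR WORK

Mallat's $C^2$ bound for wavelets [2] contains the sum of the norms of all layers, which is infinite on a dense set of inputs [6]. Czaja and Li [4] pointed out the difficulty of removing all regularity assumptions on the input.

Nicola and Trapasso [5] extended Mallat's bound to $C^\alpha$ deformations with $\alpha>1$ and proved instability for $\alpha<1$. For wavelets, they left open an endpoint estimate in terms of $\|\tau\|_{C^1}\|f\|$ [5, Eq. (1.6)]. Theorem 3 excludes an estimate of this form for every frame in Definition 1, even with an arbitrary modulus of continuity. In particular, no such frame makes the weak stability of [1] uniform.

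Getter and Trapasso [7] showed that planar wave-packet frames with channels thinner than wavelets are unstable already in the first layer. Theorem 7 covers directional channels of any width.

Several ideas used here have earlier sources. The drift of energy towards low frequencies underlies [2, 9, 10], and Lemma 10 is a form of it that does not depend on the bandwidths. Estimate (7) is a periodic version of the positivity argument in [8]. Commutators with transport fields are also used in [7]. Lemma 4 is a transference argument in the manner of de Leeuw [13], and the limit measure in Lemma 5 is a Young measure. The test signals are modelled on Riesz products, and the decay of $\rho$ is the mechanism of Kakutani's theorem on product measures [14]. The square summation of errors perpendicular to the range of an isometry has an analogue in quantum channel estimation [15].
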